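# Competing with Deep Decision Trees in the Contextual Bandit Problem: Beyond the Square-Root Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a contextual bandit can match the best decision tree of depth $D$ on $M$ binary variables, with no oracle and no assumption on the distribution. When $D$ is much smaller than $M$, the best known method is polynomial regression. For trees of polynomial size it takes time $\exp(\sqrt D\,\mathrm{polylog}\,M)$, and the square root is optimal for pointwise approximation by fixed features. We replace $\sqrt D$ by $D^{\gamma}$, for every $\gamma>\sqrt2-1\approx0.414$. The sample complexity depends on $M$ only through a factor $\log^2M$. The same bounds hold for rewards generated by a forest, for agnostic learning of conjunctions of $D$ literals, and for PAC learning of DNF formulas of width $D$. The algorithm builds its features from the observed contexts. Its analysis rests on an inclusion–exclusion formula that replaces a path of a tree by much shorter paths.

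## 1 Introduction

A system that chooses an advertisement, a product or a network setting sees only the outcome of the option it picked. The right option usually depends on a context, which may consist of thousands of variables. Decision trees suit this situation, since each of their rules reads few variables and can combine them nonlinearly.

We use the formulation of Féraud, Allesiardo, Urvoy and Clérot [11]. There are $K\ge2$ actions. An unknown distribution generates a context $x\in\{0,1\}^M$ and a reward vector $y\in[0,1]^K$.

> **Algorithm 1: the interaction at time $t$**
> 1. A pair $(x_t,y_t)$ is drawn independently of the past.
> 2. The player sees $x_t$ and picks an action $k_t$.
> 3. The player sees coordinate $k_t$ of $y_t$ only.

A policy $\pi$ maps contexts to actions, possibly at random. Its value is $V(\pi)=\mathbb E[y_{\pi(x)}]$. Let $\Pi_{D,s}$ be the set of decision trees of depth at most $D$ with at most $s$ leaves, each leaf being labelled by an action. We look for a policy such that, with probability at least $1-\delta$,

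$$V(\pi)\ \ge\ \max_{\pi'\in\Pi_{D,s}}V(\pi')-\epsilon .$$

The policy need not be a tree. We count both the rounds of exploration and the computing time.

## 2 Our contribution

Bandit Forest [11] runs in time linear in $M$, and its sample complexity is logarithmic in $M$. Its reference is a forest of greedy trees, and a greedy tree can be far from the best one. Exp4 [3] competes with the best tree but enumerates $\Pi_{D,s}$. Oracle-based algorithms [1, 4] leave the search to an optimization oracle. We ask what this search really costs.

Put $a=\lceil\log(sK/\epsilon)\rceil$, with logarithms in base 2. A path of a tree is a conjunction of at most $D$ literals. It is within $2^{-a}$ of a polynomial of degree about $\sqrt{Da}$ [20, 13]. This fact underlies the algorithms of Klivans and Servedio for DNF [17] and of Kalai, Klivans, Mansour and Servedio for agnostic learning [14]. The following table compares the resulting running times with ours. It omits factors polynomial in $sK/\epsilon$.

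| Method | Logarithm of the running time |
|---|---|
| Enumeration of all paths | $D\log M$ |
| Polynomial regression [17, 14] | $D^{1/2}a^{1/2}\log M$ |
| Bounds that ignore the depth [17, 9] | $M^{1/3}\,\mathrm{poly}(a,\log M)$ |
| **This paper**, any $\gamma>\sqrt2-1$ | $D^{\gamma}a^{1-\gamma}\log^2M\ \mathrm{polylog}\,D$ |

To our knowledge, the exponent $1/2$ of $D$ has not been improved since [17]. Our bound is smaller than that of polynomial regression once $D/a$ exceeds a fixed power of $\log M$. For example, let $M=D^{10}$ and let $s,K,1/\epsilon$ be polynomial in $M$. The best previous time is $\exp(\sqrt D\,\mathrm{polylog}\,D)$, and ours is $\exp(O(D^{0.415}))$.

This goes below two known barriers. Any fixed set of features whose span approximates all conjunctions on $D$ variables pointwise has size $2^{\Omega(\sqrt D)}$ [18]. Agnostic learning by correlational statistical queries obeys a similar bound [12]. We avoid both because our features depend on the contexts.

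The closest work is that of Diakonikolas, Kane and Ren [9]. They first adapted to the distribution in order to lower the exponent of $M$ for agnostic conjunctions from $1/2$ to $1/3$. We borrow their step of guessing frequently falsified literals. Distribution-dependent features also appear in Feldman and Kothari [10], and Patel [21] separates distribution-free statistical query learning from fixed features.

Several other ingredients are classical:

- Random subsets of a conjunction are used in [2], and Braverman [6] corrects a polynomial by multiplying it by a second approximation.
- Our partition of the contexts is a potential argument in the style of correlation rounding [5].
- Testing a distribution by conditioning on a few coordinates is the sifting idea of Kelley and Meka [15].
- The doubling of weights comes from Winnow [19].
- Splitting on the first falsified literal is the identity behind the Bonferroni inequalities and combinatorial sieves.

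Our contribution is the recursion assembled from these tools. Its main step is Lemma 4.

## 3 The decision path

In this section we approximate a single path on a given sample. Rewards play no role yet.

There are $n=2M$ literals. We identify a context with the set $x\subseteq[n]$ of literals that it *falsifies*. A path is a set $I\subseteq[n]$, and the indicator of following it is

$$Z_I(x)=\mathbf 1[x\cap I=\emptyset].$$

Let $X$ be a nonempty list of contexts. Subsets of $X$ are sets of positions in the list, and $\mathbb E_X$ is the average over the list. For $Y\subseteq X$ and $S\subseteq[n]$, write

$$Y^S=\{x\in Y:S\subseteq x\},\qquad Y_S=\{x\in Y:x\cap S=\emptyset\}.$$

For nonempty $Y$, let $q_i(Y)$ be the fraction of its contexts that contain $i$.

A *dictionary* is a list of subsets of $X$. The *weight* of a linear combination of their indicators is the sum of the absolute values of its coefficients. We set $\ell=\lceil\log(D+1)\rceil$. The notation $\tilde O$ hides constants and powers of $\log(2D)$, and nothing that depends on $M$ or $|X|$.

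### 3.1 A gentle start

Suppose that the literals of $I$ are falsified rarely and independently. Inclusion–exclusion then converges quickly, so $Z_I$ is close on average to a polynomial of small degree.

Now suppose that the literals come in groups, and that a whole group is occasionally falsified at once. Truncated inclusion–exclusion takes huge values on those contexts. However, conditioning on one falsified literal makes only its own group more likely. We can set that group aside, unexpanded, and continue with the other literals. Each term of the resulting formula contains a path made of a few groups. This path is much shorter than $I$, so we can treat it recursively.

A general distribution has no visible groups, and its literals need not be rare. We use three steps to reach a similar position. We subsample the path, we partition the contexts, and we select literals that behave well in each cell.

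### 3.2 Subsampling

A Chebyshev polynomial handles the contexts that falsify few literals of $I$. A random part of $I$ detects the others.

**Lemma 1.** *Let $\alpha,u\ge1$ be integers, and put $d=\alpha+\alpha u(\ell+1)$ and $\beta=\alpha+\ell d$. Let $1\le|I|\le D$. There are a polynomial $Q(w)=\prod_{j=1}^d(1-w/z_j)$ with all $z_j\ge1$, and a nonempty set $J\subseteq I$, such that*

$$|J|\le\Big\lceil\frac{D\beta}{\alpha u^2}\Big\rceil,\qquad \mathbb E_X\big|Q(|x\cap I|)\,Z_J-Z_I\big|\le2\cdot2^{-\alpha}.$$

The polynomial $Q$ can be as large as $2^{\ell d}$. We must therefore approximate $Z_J$ with error about $2^{-\beta}$ on the contexts that we keep. In contrast, we may discard a set of contexts altogether as soon as its intersection with $\{Z_J=1\}$ has mass about $2^{-\alpha}$. The next two lemmas use this difference between $\alpha$ and $\beta$.

### 3.3 Context partition

Fix $\tau\in(0,1/2]$ and integers $p,\Lambda\ge1$ and $b\ge\alpha$. A *test* of a cell $Y$ is a subset $A$ with $|A|\ge2^{-b}|Y|$ that has one of two forms:

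- a *positive* test is $A=Y^S$ with $|S|\le p$;
- a *negative* test is $A=Y_T$ with $|T|\le\alpha/\tau$.

The literals *moved* by a test are

$$\Delta_Y(A)=\Big\{i:\ \frac{q_i(A)+\tau}{q_i(Y)+\tau}\notin[1/2,\,2]\Big\}.$$

Given a probability vector $\kappa$ on $[n]$, we call $Y$ *$\kappa$-regular* if $\kappa(\Delta_Y(A))\le1/(4\Lambda)$ for every test $A$. Put

$$N_0=\alpha\,(2/\tau)^{96b\Lambda},\qquad N_1=N_0\,(n+1)^{p\Lambda+\alpha/\tau}.$$

**Lemma 2.** *Given $X$ and $\kappa$, a deterministic algorithm finds at most $N_0$ disjoint $\kappa$-regular cells that cover all but a fraction $2^{-\alpha}$ of $X$. Its time is polynomial in $N_1$ and the input size.*

### 3.4 Variable selection

Regularity says that few literals move according to $\kappa$. We need few literals of the unknown set $J$ to move. We therefore prepare a short list of vectors $\kappa$, one of which suits any given $J$.

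An *update* for $\kappa$ consists of a cell returned by Lemma 2, one negative test of that cell, and at most $\Lambda-1$ positive tests of it. The *set* of the update is the union of the literals moved by these tests.

> **Algorithm 2: Cell List$(X)$**
> 1. Give weight 1 to every literal. Throughout, $\kappa$ denotes the normalized weights.
> 2. Apply Lemma 2 to $X$ and $\kappa$, and add the resulting cells to the list.
> 3. For each update, open a branch in which the weights of its set are doubled, and go back to step 2. Stop a branch after $\lfloor6\log n\rfloor$ doublings, once its cells are listed.

There are at most $N_1$ updates at each step. The list thus has size $(N_1+1)^{O(\log n)}$, and it is computed in time $\mathrm{poly}(|X|)\,(N_1+1)^{O(\log n)}$.

**Lemma 3.** *For every nonempty $J\subseteq[n]$, the list contains a family of at most $N_0$ disjoint cells with the following properties.*

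1. *The contexts that satisfy $Z_J=1$ and lie in none of these cells form at most a fraction $2\cdot2^{-\alpha}$ of $X$.*
2. *Each cell $Y$ has a batch $J_Y\subseteq J$ with $|J_Y|\ge|J|/2$. For every positive test $A$ of $Y$, at most $|J|/\Lambda$ literals $i\in J_Y$ satisfy $q_i(A)>7\tau$.*

### 3.5 Analysis of a decision path

Lemma 3 deals with half of $J$. To deal with all of it, we build a *cell tree*. Each node is a cell together with a *remainder* $H\subseteq J$. The root is $X$, with remainder $J$. If the remainder $H$ of a node is nonempty, we apply Lemma 3 to that cell and to $H$. The children are the resulting cells $Y$, with batches $H_Y$ and remainders $H\setminus H_Y$.

A node with an empty remainder is *terminal*. Let $X'$ be the union of the terminal cells. Remainders are at least halved at each step. For $|J|\le D$, the tree therefore has depth at most $\ell$ and at most $N_0^\ell$ terminal cells. Since $Z_J\le Z_H$, summing part 1 of Lemma 3 over the nodes gives

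$$\mathbb E_X\big[Z_J\,\mathbf 1_{X\setminus X'}\big]\le2\ell\,2^{-\alpha}.\tag{1}$$

**Lemma 4.** *Let $1\le|J|\le D$ and $p\ge40\tau|J|$. On $X'$ we can write*

$$Z_J=\sum\pm\,\mathbf 1_{Y^S}\,Z_B\;+\;e,\qquad \mathbb E_X\big[|e|\,\mathbf 1_{X'}\big]\le2^{-p}+\ell\,2^{\ell p-b}.$$

*In each term, $Y$ is a terminal cell, $|S|\le p$ and $|B|\le2|J|/\Lambda$. Each terminal cell occurs in at most $2^{\ell p}$ terms.*

The bound on $|B|$ has no factor $p$. A literal that has been set aside returns to the expansion when it becomes unlikely again. Without this feature the recursion would gain nothing.

**Theorem 1.** *For every $\gamma\in(\sqrt2-1,\,1]$ there are a constant $C$ and a deterministic algorithm with the following property. Given $X$ and integers $D,a\ge1$, put*

$$c=C\,D^{\gamma}a^{1-\gamma}\log^C(2D).$$

*In time $|X|^C\,2^{c\log^2n}$, the algorithm returns a dictionary of size at most $2^{c\log^2n}$. For every $I$ with $|I|\le D$, some linear combination $g$ of its indicators has weight at most $2^c$ and satisfies*

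$$\mathbb E_X|g-Z_I|\le2^{-a}.$$

Each level of recursion changes an exponent $\gamma$ into $(1+\gamma)/(3+\gamma)$. Starting from enumeration, we obtain

$$1,\quad \tfrac12,\quad \tfrac37,\quad \tfrac5{12},\quad \tfrac{17}{41},\quad\dots\ \longrightarrow\ \sqrt2-1 .$$

Four levels give $17/41<0.415$.

**Remark 1.** The size of the dictionary does not depend on $|X|$, so it can be used for learning. The weight does not depend on $M$ either, which yields the factor $\log^2M$ in the sample complexity.

## 4 Bandit Dictionary

Trees and forests are sums of paths. Let $\mathcal F_W$ be the set of maps $F(x)=\sum_jv_jZ_{I_j}(x)$ with $v_j\in\mathbb R^K$, $|I_j|\le D$ and $\sum_j\|v_j\|_1\le W$.

The algorithm competes with $\mathcal F_W$ under a convex loss $\lambda(v,z)$. Here $v\in\mathbb R^K$ is a vector of scores, and $z=(k,y_k)$ is the feedback of a uniformly random action. We write $\phi(t)$ for the vector that indicates which sets of the dictionary contain position $t$.

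> **Algorithm 3: Bandit Dictionary**
> 1. Play uniformly for $m$ rounds and store $(x_t,z_t)_{t\le m}$. Draw $j$ uniformly in $[m]$.
> 2. To score a new context $x$, put it in place of $x_j$. Build the dictionary of Theorem 1 on the resulting list.
> 3. Run exponentiated gradient [16] on the losses $\Theta\mapsto\lambda(\Theta\phi(t),z_t)$ for $t<j$, over matrices $\Theta$ of entrywise $\ell_1$ norm at most $W2^c$.
> 4. Return $h(x)=\Theta\phi(j)$, where $\Theta$ is the current iterate.

**Lemma 5.** *Let $G,W\ge1$ and $\eta\in(0,1)$. Suppose that $\lambda$ is convex and $G$-Lipschitz in $v$ for the $\ell_1$ norm. Use Theorem 1 with accuracy parameter $\lceil\log(2GW/\eta)\rceil$. For some $m=O\big((GW2^c/\eta)^2(c\log^2n+\log K)\big)$,*

$$\mathbb E\,\lambda(h(x),z)\ \le\ \inf_{F\in\mathcal F_W}\mathbb E\,\lambda(F(x),z)+\eta .$$

*The expectation on the left covers the training data, the index $j$ and a fresh pair $(x,z)$.*

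To obtain a policy, we convert the scores into actions, repeat the procedure, and select the best candidate on fresh rounds.

**Theorem 2.** *Fix $\gamma\in(\sqrt2-1,\,1]$. For $\epsilon,\delta\in(0,1)$, put $a=\lceil\log(sK/\epsilon)\rceil$. There is $\Gamma=\tilde O(D^\gamma a^{1-\gamma})$ such that the following holds for every distribution of contexts and rewards. After*

$$t^*=(sK/\epsilon)^{O(1)}\;2^{\Gamma}\,\log^2(2M)\,\log(2/\delta)$$

*rounds, Bandit Dictionary returns a policy whose value is at least $\max_{\pi\in\Pi_{D,s}}V(\pi)-\epsilon$, with probability at least $1-\delta$. Training the policy and evaluating it on a context take time $\mathrm{poly}(t^*)\,2^{\Gamma\log^2(2M)}$.*

No gap between actions or variables is assumed. When the rewards themselves come from a forest, we can compete with all policies.

**Theorem 3.** *Consider a forest of trees of depth at most $D$, with at most $s$ leaves in total. Suppose that one of the following holds.*

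1. *The leaves are labelled by actions. The reward is 1 for the action with most votes, ties going to the smallest index, and 0 for the others.*
2. *The leaves are labelled by vectors in $[0,1]^K$, and $\mathbb E[y\mid x]$ is the average of the outputs of the trees.*

*Within the bounds of Theorem 2, and with probability at least $1-\delta$, Bandit Dictionary returns a policy within $\epsilon$ of the best of all policies.*

Supervised learning is the case $K=2$, with reward 1 for the correct label. A conjunction of $D$ literals is a tree with $D+1$ leaves. A DNF with $s$ terms is the majority vote of its terms and of $s-1$ trees that are always true. Theorems 2 and 3 thus give the following result.

**Corollary.** *Fix $\gamma>\sqrt2-1$. Under every distribution on $\{0,1\}^M$, the following tasks can be solved to error $\epsilon$, with constant confidence and possibly randomized hypotheses, in time $\exp\big(D^\gamma\,\mathrm{polylog}(Ms/\epsilon)\big)$:*

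- *agnostic learning of conjunctions of $D$ literals;*
- *agnostic learning of trees of depth $D$ with $s$ leaves;*
- *PAC learning of DNF formulas of width $D$ with $s$ terms.*

**Remark 2.** The gain concerns trees that are deep for their size, meaning $\log s\ll D$. There is none for complete trees. When $D$ is close to $M$, the bounds of [17, 9] are smaller than the one stated here.

## 5 Conclusion

The square root in the cost of competing with deep trees belongs to the method of fixed features, and is not intrinsic to the problem. Features computed from the contexts bring the exponent of $D$ arbitrarily close to $\sqrt2-1$. This holds for every distribution, under bandit feedback, and with a sample complexity that is polylogarithmic in $M$.

The algorithm remains far from polynomial time, and we make no practical claim for it. Polynomial time is unlikely, since it would allow learning noisy parities of $\log s$ variables. We do not know whether $D^{\sqrt2-1}$ can be replaced by $D^{o(1)}$.

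## 6 Appendix

### 6.1 Notations

| Notation | Description |
|---|---|
| $M$, $n=2M$, $K$ | numbers of variables, literals and actions |
| $D$, $s$, $\ell$ | depth, number of leaves, and $\lceil\log(D+1)\rceil$ |
| $Z_I$ | indicator of following the path $I$ |
| $Y^S$, $Y_S$ | contexts of $Y$ that falsify all of $S$, and none of $S$ |
| $q_i(Y)$ | frequency with which literal $i$ is falsified in $Y$ |
| $\alpha$, $\beta$ | accuracy exponents for discarded and for kept contexts |
| $\tau$ | frequency threshold |
| $p$, $b$ | order of the expansion, and mass exponent of a test |
| $\Lambda$ | factor by which the expansion shortens a path |

### 6.2 Lemma 1

*Proof.* Let $T_u$ be the Chebyshev polynomial of degree $u$. Its roots lie in $(-1,1)$, it is bounded by 1 on $[-1,1]$, and $T_u(1+u^{-2})\ge2$. Define

$$P(w)=\frac{T_u\big(1+(1-w/\alpha)u^{-2}\big)}{T_u(1+u^{-2})},\qquad Q(w)=P(w)^{\alpha(\ell+1)}\prod_{j=1}^{\alpha}\Big(1-\frac wj\Big).$$

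We have $P(0)=1$ and $|P|\le1/2$ on $[\alpha,\alpha u^2]$. The roots of $P$ are real and larger than $\alpha$. So $Q$ has the stated form, and $|Q|\le(1+D)^d\le2^{\ell d}$ on $[0,D]$.

The polynomial $Q$ vanishes at $1,\dots,\alpha$. For $\alpha<w\le\min(D,\alpha u^2)$, we have $|Q(w)|\le2^{-\alpha(\ell+1)}2^{\ell\alpha}=2^{-\alpha}$.

Form $J$ from $\lceil D\beta/(\alpha u^2)\rceil$ independent uniform draws from $I$. Fix $x$, and put $w=|x\cap I|$.

- If $w=0$, the error at $x$ is zero.
- If $1\le w\le\alpha u^2$, the error is at most $2^{-\alpha}$.
- If $w>\alpha u^2$, each draw falls in $x$ with probability at least $\alpha u^2/D$. Then $Z_J(x)=1$ with probability at most $e^{-\beta}$, and the expected error is at most $2^{\ell d}e^{-\beta}\le2^{-\alpha}$.

Averaging over $x$ shows that some $J$ satisfies the claim. ∎

### 6.3 Lemma 2

*Proof.* Start with the single cell $X$. While some cell $Y$ has a test $A$ with $\kappa(\Delta_Y(A))>1/(4\Lambda)$, split $Y$ into $A$ and $Y\setminus A$. Both parts are nonempty, because $\Delta_Y(Y)=\emptyset$. The process therefore stops after fewer than $|X|$ splits, with all cells regular. Each split is found by enumerating the tests.

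We bound the entropy of the final partition. Define

$$\Phi(Y)=\sum_i\kappa_i\ln(q_i(Y)+\tau),$$

which lies in an interval of length at most $\ln(2/\tau)$. Consider a split, and put $\theta=|A|/|Y|$ and

$$r_i=\frac{q_i(A)+\tau}{q_i(Y)+\tau},\qquad r_i'=\frac{q_i(Y\setminus A)+\tau}{q_i(Y)+\tau}.$$

Then $\theta r_i+(1-\theta)r'_i=1$. The function $f(r)=r-1-\ln r$ is nonnegative, and it exceeds $1/6$ outside $[1/2,2]$. Hence

$$\Phi(Y)-\theta\,\Phi(A)-(1-\theta)\,\Phi(Y\setminus A)=\sum_i\kappa_i\big[\theta f(r_i)+(1-\theta)f(r_i')\big]\ \ge\ \frac{\theta}{24\Lambda}.$$

Since $\theta\ge2^{-b}$, the binary entropy of $\theta$, in nats, is at most $\theta\ln(e/\theta)\le2b\theta$.

Weight each cell by $|Y|/|X|$. At each split, the entropy of the partition rises by at most $48b\Lambda$ times the fall in the weighted average of $\Phi$. The final entropy is thus at most $48b\Lambda\ln(2/\tau)$.

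This entropy is the average over contexts of $\ln(|X|/|Y|)$, where $Y$ is the cell of the context. By Markov's inequality, at least half of the contexts lie in cells with $|Y|/|X|\ge(\tau/2)^{96b\Lambda}$. There are at most $(2/\tau)^{96b\Lambda}$ such cells.

Keep these cells, and restart on the remaining contexts. After $\alpha$ runs, at most a fraction $2^{-\alpha}$ of $X$ is left. ∎

### 6.4 Lemma 3

*Proof.* **Choice of $\kappa$.** We follow one branch of Algorithm 2. While some update has a set $E$ with $|E\cap J|>|J|/2$, we apply it.

An update uses at most $\Lambda$ tests of a regular cell, so $\kappa(E)\le1/4$. After $t$ updates the total weight is therefore at most $n(5/4)^t$. On the other hand, some literal of $J$ has been doubled at least $t/2$ times. Thus $2^{t/2}\le n(5/4)^t$, which gives $t\le6\log n$.

So the algorithm reaches a vector $\kappa$ for which the set of every update contains at most half of $J$. Take the cells of Lemma 2 for this $\kappa$, and keep those with $|Y_J|\ge2^{-\alpha}|Y|$. The uncovered contexts and the rejected cells each contribute at most $2^{-\alpha}$ to the fraction in part 1.

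**Choice of the batch.** Fix a kept cell $Y$. Start with $T=\emptyset$. While some $i\in J$ has $q_i(Y_T)>\tau$, add it to $T$. Since $Y_T\supseteq Y_J$,

$$2^{-\alpha}\le|Y_T|/|Y|\le(1-\tau)^{|T|}.$$

Hence $|T|\le\alpha/\tau$, and the final set $Y_T$ is a negative test. It satisfies $q_i(Y_T)\le\tau$ for all $i\in J$.

Put $E=\Delta_Y(Y_T)$. While some positive test $A$ moves more than $|J|/\Lambda$ literals of $J\setminus E$, add $\Delta_Y(A)$ to $E$. This happens at most $\Lambda-1$ times, so the final $E$ is the set of an update. Therefore $J_Y=J\setminus E$ contains at least half of $J$.

A literal $i\in J_Y$ is not moved by $Y_T$, so

$$q_i(Y)+\tau\le2\,(q_i(Y_T)+\tau)\le4\tau.$$

If a positive test $A$ does not move $i$ either, then $q_i(A)+\tau\le8\tau$. By the stopping rule, $A$ moves at most $|J|/\Lambda$ literals of $J_Y$. This proves part 2. ∎

### 6.5 Lemma 4

*Proof.* **The expansion.** Write $H(Y)$ for the remainder of a node $Y$. A *state* is a tuple $(Y,S,R,B)$ with a sign. Here $Y$ is a node other than the root, $R$ is a subset of its batch, and $S,B\subseteq J$. The state stands for the function

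$$\pm\,\mathbf 1_{Y^S}\,Z_{B\cup R\cup H(Y)},$$

and its *mass* is $|Y^S|/|X|$.

We start with one positive state for each child of the root, with $S=B=\emptyset$ and $R$ equal to the batch. These states sum to $Z_J$ on $X'$. Each state is processed by the first of the following rules that applies.

(a) If $|S|=p$, move the state into the error $e$.

(b) If $|Y^S|<2^{-b}|Y|$, move the state into $e$.

(c) Otherwise $Y^S$ is a positive test of $Y$. Put $R'=\{i\in R:q_i(Y^S)>7\tau\}$, and list $R\setminus R'$ as $i_1,\dots,i_r$. Splitting on the first falsified literal gives

$$Z_R=Z_{R'}-\sum_{j=1}^r\mathbf 1[i_j\in x]\;Z_{R'\cup\{i_1,\dots,i_{j-1}\}}.$$

The sum produces $r$ *extensions*, with the opposite sign:

$$\big(Y,\ S\cup\{i_j\},\ R'\cup\{i_1,\dots,i_{j-1}\},\ B\big).$$

The first term produces $\mathbf 1_{Y^S}Z_{B\cup R'\cup H(Y)}$, with the same sign. If $Y$ is terminal, this is a final term of the formula. If not, it equals on $X'$ the sum, over the children $Y'$ of $Y$, of the states

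$$\big(Y',\ S,\ \text{batch of }Y',\ B\cup R'\big).$$

Each step increases $|S|$ or the depth, so the process ends. It preserves the identity on $X'$.

**Length of the final paths.** The set $B$ grows only when we leave a node. At depth $j$, the remainder of the parent has size at most $|J|/2^{j-1}$. By Lemma 3, $|R'|\le|J|/(2^{j-1}\Lambda)$. Summing over $j$ bounds the length of a final path by $2|J|/\Lambda$.

**Number of terms.** The batches along a branch of the cell tree are disjoint. A state is therefore determined by its node and by the ordered sequence of literals added to $S$. Each node thus has at most $(D+1)^p\le2^{\ell p}$ states, which bounds the number of final terms.

Nodes of equal depth are disjoint. The states removed by rule (b) therefore have total mass at most $\ell\,2^{\ell p-b}$.

**Rule (a).** Call $h=|R|+|H(Y)|$ the *size* of a state, and put $t=p-|S|$. We claim that, for a state of mass $\mu$, the states derived from it (itself included) that are removed by rule (a) have total mass at most

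$$\mu\,\binom ht\,(7\tau)^t .\tag{2}$$

We use induction from the end of the process. The claim is clear when rule (a) or rule (b) applies.

Under rule (c) we have $t\ge1$. Put $h_0=|H(Y)|$ and $h'=h_0+|R'|$. Each extension has mass at most $7\tau\mu$, and the sizes of the extensions are exactly $h',h'+1,\dots,h-1$. The states of the children have size $h_0$ and total mass at most $\mu$. By induction, the total is at most

$$\mu(7\tau)^t\Big[\binom{h_0}t+\sum_{j=h'}^{h-1}\binom j{t-1}\Big]=\mu(7\tau)^t\Big[\binom{h_0}t+\binom ht-\binom{h'}t\Big].$$

Since $h_0\le h'$, this proves (2).

The initial states have size $|J|$ and total mass at most 1. Rule (a) therefore removes a mass of at most

$$\binom{|J|}p(7\tau)^p\le\Big(\frac{7e\tau|J|}p\Big)^p\le2^{-p}.$$

Each removed state contributes at most its mass to $\mathbb E_X[|e|\mathbf 1_{X'}]$. ∎

### 6.6 Theorem 1

*Proof.* The dictionary of all sets $X_I$ with $|I|\le D$ is exact. It has weight 1 and size at most $(n+1)^D$. This proves the theorem for $\gamma=1$. It also settles the case $a\ge D$ for every $\gamma\le1$.

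Suppose that the statement holds for a rational $\gamma\in(0,1]$. We prove it for $\gamma'=(1+\gamma)/(3+\gamma)$, assuming $a<D$.

**Parameters.** Set

$$u=\big\lceil(D/a)^{1/(3+\gamma)}\big\rceil,\qquad \Lambda=\lceil u^\gamma\rceil,\qquad \tau=\frac1{u\Lambda},\qquad \alpha=a+\ell+3 .$$

Since $u\ge2$, we have $\tau\le1/2$. Take $d$ and $\beta$ from Lemma 1, and set

$$D_1=\Big\lceil\frac{D\beta}{\alpha u^2}\Big\rceil,\quad p=\beta+\lceil40\tau D_1\rceil,\quad b=\beta+\ell p+\ell,\quad D_2=\min\Big(D,\Big\lceil\frac{2D_1}\Lambda\Big\rceil\Big).$$

Using $D\le au^{3+\gamma}$, we obtain in turn

$$d,\beta=\tilde O(au),\qquad D_1=\tilde O(au^{2+\gamma}),\qquad p,b=\tilde O(au),\qquad D_2=\tilde O(au^2).$$

Put $\Gamma=au^{1+\gamma}$, so that $\Gamma=O(D^{\gamma'}a^{1-\gamma'})$. Then

$$b\Lambda,\quad p\Lambda,\quad \alpha/\tau,\quad D_2^{\gamma}\,b^{1-\gamma}\quad\text{are all }\ \tilde O(\Gamma).\tag{3}$$

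Since $\log(2/\tau)=O(\ell)$, it follows that $\log N_0=\tilde O(\Gamma)$ and $\log N_1=\tilde O(\Gamma)\log n$.

**The dictionary.** Run Algorithm 2 on $X$, then on every listed cell, and so on to depth $\ell$. For every cell $Y$ obtained and every $|S|\le p$ with $Y^S\ne\emptyset$, run the algorithm of exponent $\gamma$ on $Y^S$, with path length $D_2$ and accuracy parameter $b$. For each set $A$ that it returns, include all sets $A^{S'}$ with $|S'|\le d$. Include $X$ as well, for the empty path.

By (3), the size is $2^{\tilde O(\Gamma)\log^2n}$. The running time has the same form, up to a fixed power of $|X|$.

**The approximation.** Fix a nonempty $I$ with $|I|\le D$. Take $Q$ and $J$ from Lemma 1, so that $|J|\le D_1$. All the cells of the cell tree of $J$ have been enumerated. Apply Lemma 4, whose final paths have length at most $D_2$.

In each term, replace $\mathbf 1_{Y^S}Z_B$ by its recursive approximation. This approximation is supported on $Y^S$ and has average error at most $2^{-b}$ there. Call the resulting signed sum $g_0$. It vanishes outside $X'$. Terminal cells are disjoint and each carries at most $2^{\ell p}$ terms, so

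$$\mathbb E_X\big[|g_0-Z_J|\,\mathbf 1_{X'}\big]\le2^{-p}+(\ell+1)\,2^{\ell p-b}\le2\cdot2^{-\beta}.$$

Define $g(x)=Q(|x\cap I|)\,g_0(x)$. Outside $X'$ the error is $Z_I\le Z_J$, which is controlled by (1). On $X'$ we use Lemma 1 and $|Q|\le2^{\ell d}$. Altogether,

$$\mathbb E_X|g-Z_I|\ \le\ 2\ell\,2^{-\alpha}+2\cdot2^{-\alpha}+2^{\ell d}\cdot2\cdot2^{-\beta}\ =\ (2\ell+4)\,2^{-\alpha}\ \le\ 2^{-a}.$$

Expanding the product that defines $Q$ writes $Q(|x\cap I|)$ as a combination of indicators $\mathbf 1[S'\subseteq x]$ with $|S'|\le d$, of weight at most $2^{\ell d}$. So $g$ is a combination of the indicators in the dictionary. Its weight is at most

$$2^{\ell d}\cdot N_0^{\ell}\cdot2^{\ell p}\cdot2^{\tilde O(D_2^\gamma b^{1-\gamma})}=2^{\tilde O(\Gamma)}.$$

This proves the statement for $\gamma'$.

**Iteration.** The map $\gamma\mapsto(1+\gamma)/(3+\gamma)$ is a contraction of $[0,1]$ with fixed point $\sqrt2-1$. Its iterates from 1 are rational, and they fall below any given $\gamma>\sqrt2-1$ after finitely many steps. For $a<D$, the quantity $D^\gamma a^{1-\gamma}$ increases with $\gamma$, so the theorem follows. ∎

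### 6.7 Lemma 5

*Proof.* We use the standard guarantee for exponentiated gradient [16; 8, Chapter 2]. Consider any $m$ convex losses on the $\ell_1$ ball of radius $\rho$ in $\mathbb R^N$, with subgradient entries bounded by $G$. Then the regret is at most $G\rho\sqrt{2m\ln(2N)}$.

Here $\rho=W2^c$ and $N\le K2^{c\log^2n}$. A value of $m$ of the stated order makes the average regret at most $\eta/2$.

Build the dictionary on $x_1,\dots,x_m$, and let $\Theta_t$ be the iterate before round $t$. Fix $F\in\mathcal F_W$. Replacing each of its paths by the approximation of Theorem 1 gives a matrix $\Theta^*$ in the ball such that

$$\frac1m\sum_t\big\|\Theta^*\phi(t)-F(x_t)\big\|_1\le\frac{\eta}{2G}.$$

Therefore, for every sample,

$$\frac1m\sum_t\lambda(\Theta_t\phi(t),z_t)\le\frac1m\sum_t\lambda(F(x_t),z_t)+\eta .$$

We finish by an online-to-batch conversion in the style of [7]. The score $\Theta_j\phi(j)$ depends only on the contexts and on $z_1,\dots,z_{j-1}$. Replacing $(x_j,z_j)$ by a fresh pair $(x,z)$ preserves the law of the sample, and turns this score into $h(x)$. Hence $\mathbb E\,\lambda(h(x),z)$ equals the expectation of the left side. The expectation of the right side is $\mathbb E\,\lambda(F(x),z)+\eta$. ∎

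### 6.8 Theorem 2

*Proof.* Let $\mathcal S$ be the probability simplex in $\mathbb R^K$. We use the loss

$$\lambda\big(v,(k,y_k)\big)=-Ky_kv_k+K\min_{v'\in\mathcal S}\|v-v'\|_1,$$

which is convex and $2K$-Lipschitz. The policy $\hat\pi$ draws its action from a point of $\mathcal S$ nearest to $h(x)$ in $\ell_1$ norm. Then

$$-Ky_k\,\hat\pi(k\mid x)\le\lambda(h(x),z).$$

As $k$ is uniform, this gives $-\mathbb E\,V(\hat\pi)\le\mathbb E\,\lambda(h(x),z)$.

For $\pi\in\Pi_{D,s}$, let $F(x)$ be the vertex of $\mathcal S$ indexed by $\pi(x)$. This map belongs to $\mathcal F_s$, and its expected loss is $-V(\pi)$. Lemma 5 with $\eta=\epsilon/4$ gives

$$\mathbb E\,V(\hat\pi)\ge V^*-\epsilon/4,\tag{4}$$

where $V^*$ is the value of the best tree. The accuracy parameter used is $O(a)$.

Values lie in $[0,1]$, so (4) implies that $V(\hat\pi)\ge V^*-\epsilon/2$ with probability at least $\epsilon/6$. Train $r=\lceil(6/\epsilon)\ln(2/\delta)\rceil$ independent candidates. With probability at least $1-\delta/2$, one of them reaches this value.

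Play $O(K^2\epsilon^{-2}\log(r/\delta))$ further uniform rounds, and estimate the value of each candidate by the average of $Ky_k\hat\pi(k\mid x)$. By Hoeffding's inequality, all the estimates are within $\epsilon/4$ with probability at least $1-\delta/2$. The candidate with the best estimate then has value at least $V^*-\epsilon$.

The bounds on rounds and time follow from Lemma 5 and Theorem 1. ∎

### 6.9 Theorem 3

*Proof.* It suffices to prove (4) with $V^*$ equal to the best value over all policies. The selection step is unchanged.

**Case 1.** Let $F_k(x)$ be $K$ times the number of votes for $k$, minus $k$. Then $F\in\mathcal F_{Ks+K^2}$, and the winning action exceeds every other action by at least 1. Use the convex $K$-Lipschitz loss

$$\lambda\big(v,(k,y_k)\big)=Ky_k\max\Big(0,\ 1+\max_{k'\ne k}v_{k'}-v_k\Big).$$

The map $F$ has loss zero. Averaged over the uniform action, $\lambda$ is the hinge loss of the winning action. This is at least 1 whenever another action maximizes $v$. So the policy that maximizes $h(x)$ satisfies (4) when $\eta=\epsilon/4$.

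**Case 2.** Here $F(x)=\mathbb E[y\mid x]$ belongs to $\mathcal F_{sK}$. Let $\psi(w)=w^2$ for $|w|\le1$, and $\psi(w)=2|w|-1$ otherwise. Use the convex $2K$-Lipschitz loss $\lambda=K\psi(v_k-y_k)$.

Let $\bar h$ be $h$ clipped to $[0,1]^K$. We have $\psi(h_k-y_k)\ge(\bar h_k-y_k)^2$ and $\psi(F_k-y_k)=(F_k-y_k)^2$. Since $F$ is the conditional mean, Lemma 5 gives

$$\mathbb E\,\|\bar h(x)-F(x)\|_2^2\le\eta .$$

The policy that maximizes $\bar h(x)$ loses at most $2\,\mathbb E\|\bar h-F\|_\infty\le2\sqrt\eta$ against the optimal policy. Taking $\eta=\epsilon^2/64$ proves (4). ∎
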